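\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}

\begin{document}

\title{A Convexity Proof of the Continuous Specialization Transition in the ReLU Soft Committee Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the result of Afanah and Rosenow that, within the replica-symmetric ansatz, the soft committee machine with Rectified Linear Unit (ReLU) activation specializes continuously. One elementary determinant supplies both terms of the free energy. One convexity inequality then shows that the symmetric solution is the only saddle point up to the critical training-set size, and that no saddle point can appear there with a jump. The intermediate value theorem gives a specialized solution for every larger training set. The critical amplitudes follow from two linear equations, and the large-sample law and both temperature limits are read off from the exact saddle-point equations. No quartic Landau expansion or numerical solution is needed.
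\end{abstract}

\maketitle

\section{Introduction}

The statistical mechanics of learning describes a large neural network, trained on random examples, through a few overlaps between its weights and those of a teacher \cite{Seung,Engel}. In networks with a hidden layer these overlaps can undergo a phase transition. With few examples all hidden units play the same role, while with many examples each of them follows its own teacher unit. This change is called specialization.

The soft committee machine (SCM) is the usual setting in which to study it. Ahr, Biehl, and Urbanczik \cite{Ahr} carried out the replica calculation for many sigmoidal hidden units and found a first-order transition. For the ReLU activation,
\[
g(x)=\max(x,0)=\tfrac12\,(x+|x|),
\]
Oostwal, Straat, and Biehl \cite{Oostwal} found a continuous transition at high training temperature. General activations have since been treated in the same limit \cite{Citton}, and by replicas in an ensemble with weight decay in place of normalized weights \cite{Perez}.

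The closest earlier work is that of Afanah and Rosenow \cite{AR}, who extended the ReLU result to every inverse temperature $\beta$. They found that the generalization error $\varepsilon_g$ stays on a plateau until the number $\alpha$ of examples per weight reaches
\begin{equation}
\alpha_c=\frac{2\pi}{\beta}+\frac{\pi-2}{2}. \label{ac}
\end{equation}
Specialization then grows as $(\alpha-\alpha_c)^{1/2}$, and $\varepsilon_g\sim1/(2\alpha\beta)$ at large $\alpha$. Their derivation diagonalizes a nonsymmetric energetic matrix and a block overlap matrix, reduces five coupled saddle-point equations, and expands the free energy separately near the transition and near perfect alignment. Between these two regimes the equations are solved numerically.

Our aim is to reach the same conclusions by a shorter route. They are statements about the replica-symmetric, site-symmetric free energy. As in Ref.~\cite{AR}, the replica prescription is the starting assumption, and we do not prove that it gives the true quenched average. All steps after that assumption are carried out below.

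The main observation is that the equation for the specialization $\Delta$ separates into the form $\alpha=m(\delta)/A(\Delta)$, where $\delta\geq\Delta^2$ is an overlap between replicas. By convexity, $m$ lies above its tangent and $A$, as a function of $\Delta^2$, lies below its chord. Comparing the two slopes gives the location and the continuity of the transition at once, and also excludes distant solutions that a local expansion cannot see. Section~\ref{method} derives the free energy, and Sec.~\ref{results} states and proves the results. The Appendix contains the central limit argument for the network outputs.

\section{Method}\label{method}

Student and teacher each have $K$ hidden units, with weight vectors in $\mathbb{R}^N$ satisfying $\mathbf{J}_i^2=N$ and $\mathbf{B}_i\cdot\mathbf{B}_j=N\delta_{ij}$. Their outputs are
\[
\sigma=\frac{1}{\sqrt K}\sum_{i=1}^K g\Big(\frac{\mathbf{J}_i\cdot\boldsymbol{\xi}}{\sqrt N}\Big),\qquad
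\tau=\frac{1}{\sqrt K}\sum_{i=1}^K g\Big(\frac{\mathbf{B}_i\cdot\boldsymbol{\xi}}{\sqrt N}\Big).
\]
As in Ref.~\cite{AR}, the arguments of $g$ are taken to be jointly Gaussian, which is exact for standard Gaussian inputs $\boldsymbol{\xi}$. The energy is the sum of $\frac12(\sigma-\tau)^2$ over $P=\alpha NK$ independent inputs, $Z$ is its partition function, and $\varepsilon_g=\frac12\langle(\sigma-\tau)^2\rangle$.

For $n$ replicas, put $Q^{ab}_{ij}=\mathbf{J}^a_i\cdot\mathbf{J}^b_j/N$ and $R^a_{ij}=\mathbf{J}^a_i\cdot\mathbf{B}_j/N$. To leading exponential order in $N$, the moment $\langle Z^n\rangle$ is the integral of $\exp(-PG_e+NG_s)$ over these overlaps, where
\begin{equation}
G_e=-\ln\Big\langle\exp\Big[-\frac\beta2\sum_{a=1}^n(\sigma^a-\tau)^2\Big]\Big\rangle,\qquad
G_s=\frac12\ln\det(Q-RR^T),
\end{equation}
up to an additive constant. The form of $G_s$ is classical. The parts of the student vectors orthogonal to the teacher have Gram matrix $N(Q-RR^T)$, and Lebesgue measure on $k$ vectors in $\mathbb{R}^d$, $d\geq k$, induces a density proportional to $(\det W)^{(d-k-1)/2}$ on their Gram matrix $W$ \cite{Muirhead}.

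Site symmetry means that every $K\times K$ block of overlaps has the form $[x,y]=x(I-\Pi)+y\Pi$, where $\Pi$ projects onto $(1,\dots,1)$. We use the eigenvalues $x$ and $y$ as coordinates. The ansatz of Refs.~\cite{Ahr,AR} then reads
\begin{equation}
R^a=[\Delta,\,r],\qquad Q^{ab}=[\delta,\,r^2+s]\quad(a\neq b),\qquad Q^{aa}=[1-C,\,r^2+s+\chi/K]. \label{ansatz}
\end{equation}
The five parameters $\Delta,\delta,r,s,\chi$ are held fixed as $K\to\infty$, and $Q^{aa}_{ii}=1$ determines $C=O(1/K)$. In the notation of those references, $r=\Delta+\hat S$, $r^2+s=\delta+\hat p$, and $\chi=\tilde C$. With their order of limits, the replica-symmetric free energy is defined by
\begin{equation}
f=2\alpha\,\partial_n\Big(\lim_{K\to\infty}G_e\Big)\Big|_{n=0}-\lim_{K\to\infty}\frac2K\,\partial_nG_s\Big|_{n=0}. \label{def}
\end{equation}

Only one determinant is needed. Let $M_n(x,y)$ be the $n\times n$ matrix with entries $x\delta_{ab}+y$. Its determinant is $x^{n-1}(x+ny)$, which gives the standard formula
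\begin{equation}
L(x,y):=\partial_n\ln\det M_n(x,y)\big|_{n=0}=\ln x+\frac yx . \label{L}
\end{equation}
By Eq.~(\ref{ansatz}), $Q-RR^T$ is the direct sum of $M_n(\chi/K,s)$ and $K-1$ copies of $M_n(1-C-\delta,\delta-\Delta^2)$. The last limit in Eq.~(\ref{def}) is therefore $s/\chi+L(1-\delta,\delta-\Delta^2)$. Positivity of these matrices for all $n$ gives the admissible range
\[
\Delta^2\leq\delta<1,\qquad s\geq0,\qquad\chi>0 .
\]

For the energetic term we work directly with the residuals $\sigma^a-\tau$, as is done for least-squares problems on the sphere \cite{Fyodorov}. Define
\[
h(x)=\int_x^1\arcsin u\,du=\frac\pi2-\sqrt{1-x^2}-x\arcsin x,
\]
and abbreviate
\[
t=\frac{2\pi}\beta,\qquad\kappa=h(0)=\frac\pi2-1,\qquad D=t+h(\delta),\qquad E=2h(\Delta)-h(\delta).
\]
In particular $\alpha_c=t+\kappa$. The Appendix shows that, as $K\to\infty$, the residuals become centered Gaussian with covariance $M_n(U,V)$, where
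\begin{equation}
U=\frac{h(\delta)}{2\pi},\qquad V=\frac{E}{2\pi}+\frac{(1-r)^2+s}{4}. \label{cov}
\end{equation}
Thus $\varepsilon_g=(U+V)/2$ and $2G_e\to\ln\det M_n(1+\beta U,\beta V)$. We apply Eq.~(\ref{L}) again and drop the constant $-\alpha\ln t$, to obtain
\begin{equation}
f=\alpha L(D,E)-L(1-\delta,\delta-\Delta^2)+\frac{\pi\alpha}{2D}\big[(1-r)^2+s\big]-\frac s\chi . \label{full}
\end{equation}
This is the free energy of Ref.~\cite{AR} in the present coordinates.

Stationarity in $r$, $\chi$, and $s$ gives, respectively, $r=1$, $s=0$, and $\chi=2D/(\pi\alpha)$. Hence $\hat S=1-\Delta$ and $\hat p=1-\delta$. The last two terms of Eq.~(\ref{full}) then vanish together with their derivatives in $\Delta$ and $\delta$, and we are left with
\begin{equation}
f(\Delta,\delta)=\alpha L(D,E)-L(1-\delta,\delta-\Delta^2),\qquad\varepsilon_g=\frac{h(\Delta)}{2\pi}. \label{f}
\end{equation}

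\section{Results and Discussion}\label{results}

Since $f$ is even in $\Delta$, we take $\Delta\geq0$. A \emph{solution} is an admissible point at which both derivatives of $f$ vanish, and it is \emph{specialized} if $\Delta>0$. We call it \emph{stable} if $f_{\delta\delta}<0$ and the Hessian determinant is negative. This is the usual replica criterion within the ansatz: $f$ has a local maximum in $\delta$ and, after $\delta$ is eliminated, a local minimum in $\Delta$.

For every $0<\beta<\infty$ we prove the following statements.
\begin{enumerate}
\item[(i)] The symmetric solution $\Delta=\delta=0$ exists for all $\alpha>0$ and has $\varepsilon_g=\frac14-\frac1{2\pi}$. It is stable for $\alpha<\alpha_c$ and unstable for $\alpha>\alpha_c$. Every other solution satisfies
\begin{equation}
\Delta^2\leq\delta\leq4\,\frac{\alpha-\alpha_c}{\alpha_c}. \label{key}
\end{equation}
In particular, there is no other solution for $\alpha\leq\alpha_c$.
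\item[(ii)] A specialized solution exists for every $\alpha>\alpha_c$.
\item[(iii)] For $\alpha$ slightly above $\alpha_c$, the specialized solution is unique and stable. Up to errors $O((\alpha-\alpha_c)^2)$,
\begin{equation}
\delta=\frac{6(\alpha-\alpha_c)}{6\alpha_c-t},\qquad\Delta^2=\frac{t}{\alpha_c}\,\delta,\qquad\varepsilon_g=\frac14-\frac1{2\pi}-\frac{\Delta^2}{4\pi}. \label{near}
\end{equation}
\item[(iv)] As $\alpha\to\infty$, every specialized solution obeys
\begin{equation}
1-\delta\sim\frac4{\alpha\beta},\qquad1-\Delta\sim\frac2{\alpha\beta},\qquad\varepsilon_g\sim\frac1{2\alpha\beta}. \label{far}
\end{equation}
\end{enumerate}

The proof uses the two functions
\[
m(\delta)=\frac{D}{1-\delta}=\frac t{1-\delta}+\int_0^1\arcsin[u+(1-u)\delta]\,du,\qquad
A(x)=\frac{\arcsin x}{x}=1+\frac{x^2}6+\cdots .
\]
The integral shows that $m$ is convex and strictly increasing on $[0,1)$. Since $h'(0)=0$, we have $m(0)=m'(0)=\alpha_c$. The series for $A$ in powers of $x^2$ has positive coefficients, and $A(1)=1+\kappa$. Hence
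\begin{equation}
m(\delta)\geq\alpha_c(1+\delta),\qquad1\leq A(x)\leq1+\kappa x^2 . \label{convex}
\end{equation}
Differentiation of Eq.~(\ref{f}) gives
\begin{equation}
f_\Delta=\frac{2\Delta}{D}\big[m(\delta)-\alpha A(\Delta)\big],\qquad
f_\delta=\frac{\alpha E\arcsin\delta-m(\delta)^2(\delta-\Delta^2)}{D^2}. \label{grad}
\end{equation}

We begin with (i). Both derivatives vanish at the origin, where $\varepsilon_g=\kappa/(2\pi)$. The Hessian there is diagonal, with $f_{\Delta\Delta}=2(1-\alpha/\alpha_c)$ and $f_{\delta\delta}=\alpha\kappa/\alpha_c^2-1$. Since $\kappa<\alpha_c$, the stability claims follow.

Any other solution has $\delta>0$. If $\Delta>0$, then $\alpha=m(\delta)/A(\Delta)$. If $\Delta=0$, concavity gives $h(\delta)\geq\kappa(1-\delta)$, so that $0<E\leq\kappa(1+\delta)\leq m(\delta)$. The equation $f_\delta=0$ then yields $\alpha=m(\delta)^2/[EA(\delta)]\geq m(\delta)/A(\delta)$. Both $\Delta^2$ and $\delta^2$ are at most $\delta$, so in either case Eq.~(\ref{convex}) implies
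\[
\frac{\alpha}{\alpha_c}\geq\frac{1+\delta}{1+\kappa\delta}\geq1+\frac\delta4 .
\]
The last step uses $(1-\kappa)/(1+\kappa)=4/\pi-1>1/4$. This proves Eq.~(\ref{key}), and with it that all solutions tend to the symmetric one as $\alpha\downarrow\alpha_c$.

We turn to (ii). By Eq.~(\ref{grad}), the conditions for a specialized solution are
\begin{subequations}\label{sp}
\begin{align}
m(\delta)&=\alpha A(\Delta), \label{spa}\\
\Phi(\Delta,\delta)&:=E\arcsin\delta-m(\delta)A(\Delta)(\delta-\Delta^2)=0 . \label{spb}
\end{align}
\end{subequations}
For $0<\Delta<1$, the function $\Phi$ has opposite signs on the diagonal and on the parabola:
\begin{equation}
\Phi(\Delta,\Delta)=-t\arcsin\Delta<0,\qquad
\Phi(\Delta,\Delta^2)=\big[2h(\Delta)-h(\Delta^2)\big]\arcsin(\Delta^2)>0 . \label{signs}
\end{equation}
The second inequality holds because $h(\Delta^2)=\int_\Delta^12u\arcsin(u^2)\,du<2h(\Delta)$.

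Now let $\alpha>\alpha_c$. Since $m$ maps $[0,1)$ increasingly onto $[\alpha_c,\infty)$, Eq.~(\ref{spa}) defines a continuous curve $\delta(\Delta)\in(0,1)$ for $0\leq\Delta\leq1$. The curve starts above the diagonal and ends below the parabola. It therefore meets the diagonal before it first meets the parabola. Between these two points it is admissible and $\Phi$ changes sign, which proves (ii).

\subsection{Solutions close to $\alpha_c$}

The functions $A$ and $h$ are even and analytic near zero, so Eqs.~(\ref{sp}) are analytic in $(\Delta^2,\delta,\alpha)$ near $(0,0,\alpha_c)$. Their linear parts are
\begin{equation}
\alpha_c\Big(\delta-\frac{\Delta^2}6\Big)=\alpha-\alpha_c,\qquad\alpha_c\Delta^2-t\delta=0 . \label{lin}
\end{equation}
This system is nonsingular because $t<6\alpha_c$. The implicit function theorem gives a locally unique solution, and by Eq.~(\ref{key}) there is no specialized solution elsewhere once $\alpha$ is close to $\alpha_c$. Solving Eq.~(\ref{lin}) and using $h(\Delta)=\kappa-\Delta^2/2+O(\Delta^4)$, we obtain Eq.~(\ref{near}). The amplitudes agree with Eq.~(32) of Ref.~\cite{AR}, whose parameter $\tilde\beta$ equals $2\pi/\alpha_c$.

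On this branch the square bracket in Eq.~(\ref{grad}) vanishes. As $\alpha\downarrow\alpha_c$, we therefore have
\[
f_{\Delta\Delta}=-\frac{2\alpha\Delta A'(\Delta)}D\sim-\frac23\Delta^2,\qquad
f_{\Delta\delta}=\frac{2\Delta m'(\delta)}D\sim2\Delta,\qquad
f_{\delta\delta}\to-\frac t{\alpha_c}.
\]
The Hessian determinant is asymptotic to $-4\Delta^2[1-t/(6\alpha_c)]<0$. The branch is thus stable, and (iii) is proved.

The same equations explain the contrast with sigmoidal units. For $g(x)=\mathrm{erf}(x/\sqrt2)$, the free energy of Ref.~\cite{Ahr} reduces to Eq.~(\ref{f}) with $\arcsin u$ in the definition of $h$ replaced by $2[(1-u^2/4)^{-1/2}-1]$. The corresponding function $A$ vanishes at zero. Equation~(\ref{spa}) then gives $\alpha\geq t/A(\Delta)\to\infty$ as $\Delta\to0$, so specialization cannot set in continuously at finite $\alpha$.

\subsection{Solutions for large $\alpha$}

Since $D\leq\alpha_c$, $A\geq1$, and $E\leq2h(\Delta)\leq\pi(1-\Delta)$, Eqs.~(\ref{sp}) give
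\[
1-\delta=\frac{D}{\alpha A(\Delta)}\leq\frac{\alpha_c}\alpha,\qquad
0\leq\delta-\Delta^2=\frac{E\arcsin\delta}{\alpha A(\Delta)^2}\leq\frac{\pi^2}{2\alpha}(1-\Delta).
\]
The first relation shows that $\delta\to1$. The second shows that $1-\delta=(1-\Delta)[1+\Delta+O(1/\alpha)]$, so $\Delta\to1$ and $1-\delta\sim2(1-\Delta)$. Now $D\to t$ and $A(\Delta)\to\pi/2$, and the first relation becomes $1-\delta\sim2t/(\pi\alpha)=4/(\alpha\beta)$. Finally, $\varepsilon_g=h(\Delta)/(2\pi)\sim(1-\Delta)/4$. This proves (iv).

\subsection{Learning at high and at zero temperature}

Temperature enters Eqs.~(\ref{sp}) only through $t$. To take $\beta\to0$ at fixed $\alpha\beta$, we divide both equations by $t$ and use $m(\delta)/t\to1/(1-\delta)$. They become
\[
\delta=\Delta^2,\qquad\alpha\beta=\frac{2\pi}{(1-\Delta^2)A(\Delta)} .
\]
The second equation is the stationarity condition of the annealed free energy $2\alpha\beta\varepsilon_g-\ln(1-\Delta^2)$. By Eq.~(\ref{convex}) its denominator is at most $1-(1-\kappa)\Delta^2$, so the right side exceeds $2\pi$ and approaches that value exactly when $\Delta\to0$. The transition is therefore continuous and occurs at $\alpha\beta=2\pi$, as in Ref.~\cite{Oostwal}.

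The limit $\beta\to\infty$ is the case $t=0$. The proofs of Eq.~(\ref{key}) and of local uniqueness remain valid there. By the identity in Eq.~(\ref{signs}), $\Phi$ now vanishes on the diagonal, which is the familiar symmetry between teacher and student in error-free Gibbs learning \cite{Engel}. The emerging branch is thus explicit:
\begin{equation}
\delta=\Delta,\qquad\alpha=\frac{\Delta\,h(\Delta)}{(1-\Delta)\arcsin\Delta}=\kappa\big[1+\Delta+O(\Delta^2)\big]. \label{zero}
\end{equation}
It leaves the symmetric solution continuously at $\alpha_c=\kappa\approx0.57$. The square-root amplitude in Eq.~(\ref{near}) vanishes in this limit, and $\Delta$ grows linearly instead.

Equation~(\ref{zero}) also indicates why uniqueness is asserted only near the transition. It gives $\alpha\approx1.012$ at $\Delta=\sqrt3/2$, whereas $\alpha\to1$ as $\Delta\to1$. At zero temperature, at least two specialized solutions therefore coexist for $\alpha$ slightly above one.

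\section{Conclusion}

We have recovered the results of Afanah and Rosenow for the ReLU soft committee machine: the plateau, the threshold (\ref{ac}), the continuous onset with its amplitudes, the law $\varepsilon_g\sim1/(2\alpha\beta)$, and the two temperature limits. With residuals and eigenvalues as variables, the free energy requires only Eq.~(\ref{L}), and three of its five parameters are fixed by inspection. The order of the transition then follows from the tangent and chord bounds (\ref{convex}). Two facts that previously rested on numerical solution are obtained along the way: there is no competing solution below $\alpha_c$, and there is a specialized solution at every $\alpha>\alpha_c$.

These statements have the same scope as those of Ref.~\cite{AR}. Stability refers to variations within the ansatz (\ref{ansatz}). We have not addressed replica-symmetry breaking or the justification of the continuation to $n=0$.

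\appendix

\section{Derivation of the Gaussian law of the residuals}

The Gaussian limit for large committees is known \cite{Urbanczik,Ahr} and is taken as given in Ref.~\cite{AR}. For ReLU it has a short direct proof, which also yields Eq.~(\ref{cov}).

Treat the teacher as replica $0$, with self-overlap block $[1,1]$, and let $x_i\in\mathbb{R}^{n+1}$ collect the arguments of $g$ at hidden unit $i$. By Eq.~(\ref{ansatz}),
\[
\langle x_ix_j^T\rangle=(\delta_{ij}-1/K)\,\Sigma_\perp+\Sigma_\parallel/K,
\]
where $\Sigma_\perp$ and $\Sigma_\parallel$ contain the first and second entries of the brackets. We may therefore write
\[
x_i=z_i+\eta,\qquad\eta=\frac{w}{\sqrt K}-\frac1K\sum_jz_j,
\]
with independent vectors $z_i\sim\mathcal N(0,\Sigma_\perp)$ and $w\sim\mathcal N(0,\Sigma_\parallel)$. Since $2g(x)=x+|x|$,
\begin{equation}
2\sigma^a=w^a+\frac1{\sqrt K}\sum_i|z_i^a|+\sqrt K\eta^a\,\theta^a,\qquad
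\theta^a=\int_0^1\frac1K\sum_i\mathrm{sgn}(z_i^a+u\eta^a)\,du . \label{split}
\end{equation}

The variable $\sqrt K\eta^a$ is centered Gaussian with bounded variance. For any $\epsilon>0$, with probability tending to one, $\theta^a$ thus lies between the empirical means of $\mathrm{sgn}(z_i^a-\epsilon)$ and $\mathrm{sgn}(z_i^a+\epsilon)$. The law of large numbers gives $\theta^a\to0$ in probability. Since $|\theta^a|\leq1$, the Cauchy--Schwarz inequality shows that the term $\sqrt K\eta^a\theta^a$ in Eq.~(\ref{split}) tends to zero in mean square.

The vectors $(|z_i^a|-|z_i^0|)_{a=1}^n$ are independent for different $i$ and have bounded third moments. Their means are $O(1/K)$, because $C=O(1/K)$. By Lyapunov's central limit theorem, the residuals converge to a centered Gaussian vector, and their second moments converge as well.

For standard Gaussian variables with correlation $\rho$, the classical formula for absolute moments \cite{Nabeya} is
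\[
\langle|z||z'|\rangle=\frac2\pi\Big(\sqrt{1-\rho^2}+\rho\arcsin\rho\Big)=1-\frac2\pi h(\rho).
\]
Adding the independent contributions of $w$ and of the $z_i$, we find
\[
\big\langle(\sigma^a-\tau)(\sigma^b-\tau)\big\rangle\to\frac{(r^2+s)-2r+1}4+\frac{2h(\Delta)-h(\rho_{ab})}{2\pi},
\]
where $\rho_{aa}=1$ and $\rho_{ab}=\delta$ for $a\neq b$. Since $h(1)=0$, this is Eq.~(\ref{cov}).

\begin{thebibliography}{99}

\bibitem{Seung} H.~S. Seung, H. Sompolinsky, and N. Tishby, Statistical mechanics of learning from examples, Phys. Rev. A \textbf{45}, 6056 (1992).

\bibitem{Engel} A. Engel and C. Van den Broeck, \emph{Statistical Mechanics of Learning} (Cambridge University Press, 2001).

\bibitem{Ahr} M. Ahr, M. Biehl, and R. Urbanczik, Statistical physics and practical training of soft-committee machines, Eur. Phys. J. B \textbf{10}, 583 (1999).

\bibitem{Oostwal} E. Oostwal, M. Straat, and M. Biehl, Hidden unit specialization in layered neural networks: ReLU vs. sigmoidal activation, Physica A \textbf{564}, 125517 (2021).

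\bibitem{Citton} O. Citton, F. Richert, and M. Biehl, Phase transition analysis for shallow neural networks with arbitrary activation functions, Physica A \textbf{660}, 130356 (2025).

\bibitem{Perez} R. P\'erez Ortiz, G. Nwemadji, J. Barbier, F. Gerace, A. Ingrosso, C. Lauditi, and E.~M. Malatesta, Generalization performance of narrow one-hidden layer networks in the teacher-student setting, arXiv:2507.00629 (2025).

\bibitem{AR} A. Afanah and B. Rosenow, Continuous specialization transition in the soft committee machine with ReLU activation, arXiv:2603.20010 (2026).

\bibitem{Muirhead} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory} (Wiley, 1982), Chap.~2.

\bibitem{Fyodorov} Y.~V. Fyodorov, A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise, arXiv:1805.06982 (2018).

\bibitem{Urbanczik} R. Urbanczik, J. Phys. A \textbf{28}, 7097 (1995); Phys. Rev. E \textbf{58}, 2298 (1998).

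\bibitem{Nabeya} S. Nabeya, Absolute moments in 2-dimensional normal distribution, Ann. Inst. Stat. Math. \textbf{3}, No.~1 (1951).

\end{thebibliography}

\end{document}
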